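# One Bad Direction: Global Convergence of Deep Single ReLU Neurons without Spherical Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when gradient flow fails to learn a multi-layer single ReLU neuron. Lee, Sim and Ye proved that, for spherically symmetric data and balanced initialization, the flow converges from every initial direction but one. We remove both hypotheses. For a class of distributions containing all nondegenerate Gaussians, the failing directions are governed by an explicit integer $k$, at every depth and initialization scale. If $k=0$, which holds for almost every target, exactly one direction fails. In general the failing set has dimension at least $k$, with equality for analytic angular densities. In particular, for centered Gaussian data and $m+1$ balanced layers, all targets have a single failing direction if and only if the covariance has condition number at most $m+2$. We also give matching, dimension-free upper and lower bounds on the convergence time, and we transfer convergence to gradient descent.

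## 1 Introduction

The single ReLU neuron is a basic model for the training dynamics of neural networks, and it is well understood when the data are spherically symmetric. The angle between the weight and the target then decreases monotonically. Yehudai and Shamir (2020) used this to prove global convergence for one layer. Lee, Sim and Ye (2022) split the flow into magnitude and angle and proved convergence at every depth, from any balanced initialization that does not point exactly away from the target. They list spherical symmetry as the first limitation of their result.

Without symmetry the angle need not be monotone (Yehudai and Shamir 2020). The closest guarantees we know concern one layer and start where the origin is already out of reach. Du, Lee and Tian (2018) assume that the initial loss is below that of the zero network. Vardi, Yehudai and Shamir (2021) prove a linear rate under this condition, and show that a sufficiently small random initialization meets it with probability $1-e^{-\Omega(d)}$. Recent analyses of deeper or wider models also start near the origin (Bantzis, Simon and Jacot 2025; Li et al. 2026). These results do not say which trajectories fall into the origin from an arbitrary starting point.

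In this paper we answer that question by treating the angle as a function of the magnitude. While the magnitude shrinks, anisotropy may attract the weight to the direction opposite the target, whereas the label term repels it. We find exactly when the attraction wins.

Our contributions are the following.

- We prove a global convergence theorem without symmetry, balancedness or small initialization. For almost every target, exactly one initial direction fails (Theorem 3.3 and Corollary 3.4).
- We find the sharp threshold for the remaining targets. Beyond it, even centered Gaussian data can cause failure on an open set. Balanced depth raises the threshold, and making one later layer smaller than the first removes it.
- We bound the convergence time from both sides. When the target is not an eigenvector of a certain moment matrix, starting at angle $\Delta$ from the failing direction costs only polylogarithmic time in $1/\Delta$ (Theorem 3.5).
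- We prove convergence and failure statements for gradient descent (Theorem 4.1).

## 2 Preliminaries

**Notation.** Let $d\ge2$ and $\sigma(t)=\max\{0,t\}$. The target is given by a vector $u\neq0$. Put $\bar u=u/\|u\|$ and $P=I-\bar u\bar u^\top$. For a weight $w\ne0$, write $r=\|w\|$ and $n=w/r$. The angle between $w$ and $u$ is $\theta$, and $\varphi=\pi-\theta$. Dimension means Hausdorff dimension.

Unless stated otherwise, the positive constants $c,C$ depend only on $\|u\|$ and on the quantities $p_\pm$, $m$, $\|w_0\|$, $v_j(0)$ introduced below. They do not depend on $d$ or on the initial direction. We write $X\asymp Y$ for $cY\le X\le CY$.

**Data distribution.** Let $\mathbb E_{\mathcal N}$ denote expectation under $\mathcal N(0,I)$. We assume throughout:

> **(A)** There are $0<p_-\le p_+<\infty$ such that $p_-\mathbb E_{\mathcal N}\psi\le\mathbb E\psi(x)\le p_+\mathbb E_{\mathcal N}\psi$ for every Borel $\psi\ge0$ that is positively homogeneous of degree two and depends on at most four linear forms of $x$.

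This covers the spherically symmetric distributions with $0<\mathbb E\|x\|^2<\infty$, nondegenerate Gaussians with any mean, and finite mixtures of these (Appendix A).

The *angular density*, when it exists, is the density on the unit sphere of the measure $S\mapsto\mathbb E[\|x\|^2\mathbf 1_{\{x/\|x\|\in S\}}]$. For nondegenerate Gaussians it is positive and real analytic.

Define
$$A(w)=\mathbb E[\mathbf 1_{\{w^\top x>0\}}xx^\top],\qquad q(w)=\mathbb E\,\sigma(w^\top x)^2,\qquad h(w)=\mathbb E[\sigma(w^\top x)\sigma(u^\top x)].$$
For $y\perp u$, put $g(y)=h(y-\bar u)$ and $G(y)=\bar u^\top\nabla h(y-\bar u)$. The next lemma replaces the closed formulas available under symmetry.

**Lemma 2.1.**

(a) We have $\frac{p_-}2I\preceq A(n)\preceq\frac{p_+}2I$ and $h(n)\asymp\varphi^3$. Away from the origin, $\nabla q(w)=2A(w)w$ and $\nabla^2q=2A$. The maps $A$ and $\nabla h$ are bounded by $C$ and are $C$-Lipschitz on the unit sphere.

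(b) Let $K=p_+\|u\|$. For all $y\perp u$, we have $\|\nabla g(y)\|\le K\|y\|^2$ and $0\le G(y)\le K\|y\|$.

(c) Let $y_1,y_2\perp u$ have norm at most $1$. With $\delta=y_1-y_2$ and $R=\|y_1\|+\|y_2\|$,
$$\delta^\top(\nabla g(y_1)-\nabla g(y_2))\ge cR\|\delta\|^2,$$
$$\|\nabla g(y_1)-\nabla g(y_2)\|\le CR\|\delta\|,\qquad |G(y_1)-G(y_2)|\le CR^2\|\delta\|.$$

Our results are stated through the second moment $A_*=A(-\bar u)$ of the inputs on which the target is inactive. Put
$$\lambda=\bar u^\top A_*\bar u,\qquad \chi=PA_*\bar u,\qquad A_\perp=PA_*|_{u^\perp},$$
and let $\mu_1\le\dots\le\mu_{d-1}$ be the eigenvalues of $A_\perp$. Thus $\chi=0$ means that $u$ is an eigenvector of $A_*$. If $x$ and $-x$ have the same law, then $A(w)=\Sigma/2$ for all $w\ne0$, where $\Sigma=\mathbb E[xx^\top]$.

**Training detail.** An $(m+1)$-layer single ReLU neuron, $m\ge0$, is
$$f(x)=v_1\sigma(v_2\cdots\sigma(v_m\sigma(w^\top x))\cdots).$$
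As in Lee, Sim and Ye (2022), we start from $w_0\ne0$ and $v_j(0)>0$. The initialization is *balanced* if $v_j(0)=\|w_0\|$ for all $j$. For positive $v_j$, put
$$a=v_1\cdots v_m,\qquad \beta=aw,\qquad \rho=\|\beta\|,$$
with $a=1$ if $m=0$. The population loss is
$$L=\ell(\beta)=\tfrac12\mathbb E\big(\sigma(\beta^\top x)-\sigma(u^\top x)\big)^2=L_\circ+\tfrac12\rho^2q(n)-\rho h(n),\tag{1}$$
where $L_\circ=q(u)/2$ is the loss of the zero network.

**Gradient method.** All parameters $(w,v_1,\dots,v_m)$ are trained, either by the gradient flow of $L$ or by gradient descent with step size $\eta$. By Lemma 2.1, $\nabla L$ is locally Lipschitz where $w\ne0$ and all $v_j>0$.

## 3 Dynamics of gradient flow

### 3.1 Warm up: failure of one-layer neurons

We first show that spherical symmetry cannot simply be dropped.

**Theorem 3.1.** Let $m=0$, and let $x$ and $-x$ have the same law. Suppose $\chi=0$ and $\mu_1>2\lambda$. Then the flow converges to $0$ from every point of the open set
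$$\mathcal T=\Big\{-\xi\bar u+Y:\ \xi>0,\ Y\perp u,\ \|Y\|<\frac{\mu_1-2\lambda}{3K}\,\xi^2\Big\}.$$
If $w_0\sim\mathcal N(0,\tau^2I)$, then $\Pr(w_0\in\mathcal T)\to\frac12$ as $\tau\to\infty$.

*Proof.* The flow $\dot w=-A_*w+\nabla h(w)$ reads
$$\dot\xi=-\lambda\xi-G(Y/\xi),\qquad \dot Y=-A_\perp Y+\nabla g(Y/\xi).$$
Put $Z=\|Y\|/\xi^2$. Lemma 2.1(b) gives
$$0\le G\le KZ\xi,\qquad\|\nabla g\|\le KZ\|Y\|.\tag{2}$$
Hence $\frac d{dt}Z^2\le2(2\lambda-\mu_1+3KZ)Z^2\le0$ in $\mathcal T$, and $-\lambda-KZ\le\dot\xi/\xi\le-\lambda$. So the flow stays in $\mathcal T$, and $\xi$ and $Y$ tend to zero. Finally, if $u^\top w<0$, then $\tau w\in\mathcal T$ for all large $\tau$. ∎

For example, the theorem applies to $x\sim\mathcal N(0,\operatorname{diag}(1,3,\dots,3))$ with the target on the first axis.

### 3.2 Multi-layer single ReLU neurons

We now allow any depth and any distribution satisfying (A). The proofs are in Appendix B.

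The differences $b_j=v_j^2-r^2$ are conserved by the flow (Du, Hu and Lee 2018). Therefore $\rho=r\prod_j(r^2+b_j)^{1/2}$ is an increasing function of $r$, and it vanishes at $r_\circ=\sqrt{\max\{0,-b_1,\dots,-b_m\}}$. Define
$$D(r)=\frac{d\log\rho}{d\log r}=1+\sum_j\frac{r^2}{r^2+b_j},$$
$$D_0=\lim_{r\downarrow r_\circ}D(r)=\begin{cases}1+\#\{j:b_j=0\}&\text{if all }b_j\ge0,\\ \infty&\text{otherwise.}\end{cases}$$
For balanced initialization, $D_0=m+1$ is the depth. A similar count of small layers governs saddle escape for smooth activations in Rawal and DeWeese (2026).

**Proposition 3.2 (The dynamical system).** The flow exists for all $t\ge0$, with $w\ne0$ and all $v_j>0$. With $Q=q(n)-h(n)/\rho$,
$$\dot r=-a^2rQ,\qquad \dot n=a^2(I-nn^\top)\big(\rho^{-1}\nabla h(n)-A(n)n\big).\tag{3}$$
Exactly one of the following occurs.

- *Success:* $\beta\to u$, and the parameters converge exponentially fast to a global minimum.
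- *Failure:* $L(t)>L_\circ$ for all $t$, $\rho$ decreases strictly to $0$, and $\varphi\to0$.

Fix arbitrary positive values of $\|w_0\|,v_1(0),\dots,v_m(0)$. Let $\mathcal B\subset\mathbb S^{d-1}$ be the set of initial directions that lead to failure. Define
$$k=\begin{cases}\#\{i:\mu_i>(1+D_0)\lambda\}&\text{if }\chi=0,\\ 0&\text{if }\chi\ne0.\end{cases}$$

**Theorem 3.3 (Global convergence without symmetry or balancedness).** The set $\mathcal B$ is nonempty and compact.

(i) If $k=0$, then $\mathcal B$ is a single point, which is $-\bar u$ when $\chi=0$. From every other direction, the flow converges exponentially fast to a global minimum.

(ii) If $k\ge1$, then $\dim\mathcal B\ge k$. If $k=d-1$, then $\mathcal B$ has nonempty interior.

(iii) If the angular density is positive and real analytic, then $\dim\mathcal B=k$.

Spherical symmetry gives $\chi=0$ and $\mu_i=\lambda$, so $k=0$. Part (i) therefore contains the convergence statement of Lee, Sim and Ye (2022). The next corollary shows how much further it reaches.

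**Corollary 3.4.**

(a) For each distribution there is a closed null set of target directions outside which $\mathcal B$ is a single point, for all depths and all initial magnitudes.

(b) If $v_j(0)<\|w_0\|$ for some $j$, then $\mathcal B$ is a single point for every target.

(c) Let $x$ and $-x$ have the same law, and let the initialization be balanced. Then $\mathcal B$ is a single point for every target if and only if $\lambda_{\max}(\Sigma)\le(m+2)\lambda_{\min}(\Sigma)$.

(d) Let $x\sim\mathcal N(0,\Sigma)$, and let the initialization be balanced. A uniformly random direction fails with positive probability if and only if $u$ is an eigenvector of $\Sigma$ and the other $d-1$ eigenvalues all exceed $m+2$ times its eigenvalue.

We turn to the speed of convergence. The multi-layer angle bounds of Lee, Sim and Ye take a lower bound on the magnitude as an input. We determine the order of the smallest magnitude $\rho_{\min}=\inf_t\rho(t)$, and show that it determines the first time $T_\varepsilon$ at which $L\le\varepsilon$.

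**Theorem 3.5 (Magnitude and convergence time).** Suppose $D_0<\infty$ and $k=0$. Let $\Delta\in(0,\pi]$ be the angle between $w_0$ and the failing direction.

(i) If $\chi\ne0$, then $\rho_{\min}\asymp\log^{-2}(10/\Delta)$. The constants also depend on $\|\chi\|$.

(ii) If $\chi=0$ and $\gamma:=1+D_0-\mu_{d-1}/\lambda>0$, then $\rho_{\min}\ge c\Delta^{D_0/\gamma}$. If moreover $\mu_1=\mu_{d-1}$, then $\rho_{\min}\asymp\Delta^{D_0/\gamma}$. The constants also depend on $\gamma$.

(iii) For $0<\varepsilon\le\frac12\min\{L(0),L_\circ\}$,
$$T_\varepsilon\asymp\log\frac{L(0)}\varepsilon+\Psi(\rho_{\min}),\qquad \Psi(\rho)=\begin{cases}\log(2+1/\rho)&\text{if }D_0=1,\\ \rho^{-2+2/D_0}&\text{if }D_0\ge2.\end{cases}$$

A uniformly random direction has $\Delta\ge\pi/3$ with probability at least $1-e^{-d/8}$ (Ball 1997, Lemma 2.2). On that event, cases (i) and (ii) give $T_\varepsilon\le C\log(L(0)/\varepsilon)$ at any fixed initialization scale, with $C$ independent of $d$.

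## 4 Generalization to gradient descent

Both kinds of behavior persist in discrete time.

**Theorem 4.1.**

(i) Suppose the initial direction is not in $\mathcal B$. There are $\eta_0,c,C>0$, depending on the problem and the initialization, such that gradient descent with $0<\eta\le\eta_0$ converges to a global minimum. Its loss at step $T$ is at most $Ce^{-c\eta T}$.

(ii) Under the hypotheses of Theorem 3.1, gradient descent with $0<\eta\le1/\mu_{d-1}$ converges to $0$ from every point of $\mathcal T$.

## 5 An example

Take $x\sim\mathcal N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(1,\kappa,\dots,\kappa)$, and a balanced network with $m\ge1$. Theorems 3.3 and 3.5 give the following.

| Target and covariance | Failing directions | Order of the delay $\Psi(\rho_{\min})$ |
|---|---|---|
| $u$ not an eigenvector | one point | $\log^{4m/(m+1)}(10/\Delta)$ |
| $u$ on the first axis, $\kappa<m+2$ | $\{-\bar u\}$ | $\Delta^{-2m/(m+2-\kappa)}$ |
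| $u$ on the first axis, $\kappa=m+2$ | $\{-\bar u\}$ | not computed |
| $u$ on the first axis, $\kappa>m+2$ | contain an open set | no convergence on that set |

The spherically symmetric case is $\kappa=1$, where the delay has order $\varphi_0^{-2m/(m+1)}$. Generic anisotropy thus makes escape from the failing direction much faster.

## 6 Conclusion

A unique failing direction is the generic behavior of single ReLU neurons of any depth, and it needs neither symmetric data nor balanced layers. It breaks down exactly when the target is an eigenvector of $A_*$ and another eigenvalue exceeds the target's by a factor greater than $1+D_0$.

**Limitation and future work.** We treat the population loss without bias terms and report no experiments. The constants are independent of the dimension, but we do not track their dependence on depth and scale. The step size $\eta_0$ is not explicit. We do not know whether Theorem 3.3(iii) needs analyticity when $0<k<d-1$.

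## Appendix A. Discussion on data distribution

If the angular density $p$ exists, then $\mathbb E\psi(x)=\int_{\mathbb S^{d-1}}\psi\,p$ for every $\psi$ in (A). So (A) holds whenever $p$ lies between two positive constants. For spherically symmetric data, $p$ is constant.

If $x$ has density $\phi$, then $p(\omega)=\int_0^\infty t^{d+1}\phi(t\omega)\,dt$. For a nondegenerate Gaussian, this integral is positive and extends holomorphically to a complex neighborhood of the sphere.

The same formula, applied to marginals, gives a dimension-free criterion. Suppose all marginals of dimension $\min\{d,4\}$ have densities that are uniformly bounded below on a fixed ball about $0$, and bounded above by a fixed multiple of $(1+\|x\|)^{-7}$. Then (A) holds with $p_\pm$ depending only on these bounds. For Gaussians, $p_\pm$ thus depend only on the norm of the mean and the extreme eigenvalues of the covariance.

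## Appendix B. Proofs

We use two Gaussian identities from the first lemma of Lee, Sim and Ye (2022) and its proof:
$$\mathbb E_{\mathcal N}[\sigma(n^\top x)\sigma(\bar u^\top x)]=\frac{\sin\varphi-\varphi\cos\varphi}{2\pi},\qquad \lambda_{\min}\big(\mathbb E_{\mathcal N}[\mathbf 1_{\{n^\top x>0,\,u^\top x>0\}}xx^\top]\big)=\frac{\varphi-\sin\varphi}{2\pi}.\tag{4}$$
Both quantities have order $\varphi^3$ on $[0,\pi]$.

### B.1 Proof of Lemma 2.1

(a) Apply (A) to $\mathbf 1_{\{n^\top x=0\}}(v^\top x)^2$. It shows that hyperplanes through $0$ carry no mass outside $x=0$, so the derivative formulas follow by dominated convergence. The bounds on $A$, $h$ and $\nabla h$ follow from (A) and (4).

Let $S$ be the event that $n^\top x$ and $\tilde n^\top x$ have different signs. Polar coordinates give $\mathbb E_{\mathcal N}[\mathbf 1_S(v^\top x)^2]\le C\|n-\tilde n\|\|v\|^2$. Together with (A) and Cauchy–Schwarz, this gives the Lipschitz bounds.

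(b) Write $x_0=\bar u^\top x$. Then
$$\nabla h(y-\bar u)=\|u\|\,\mathbb E[\mathbf 1_{\{0<x_0<y^\top x\}}x_0x],\qquad \nabla g(y)=P\nabla h(y-\bar u).$$
Under $\mathcal N(0,I)$, the variable $x_0$ is independent of $Px$, and its density $\phi$ satisfies $\phi(t)\le1$ and $t^2\phi(t)\le1$. Apply (A) and integrate out $x_0$. For unit $v\perp u$,
$$|v^\top\nabla g(y)|\le\tfrac K2\mathbb E_{\mathcal N}[|v^\top x|(y^\top x)^2]\le K\|y\|^2,\qquad 0\le G(y)\le K\,\mathbb E_{\mathcal N}|y^\top x|\le K\|y\|.$$

(c) Let $t_i=y_i^\top x$, and let $J$ be the event that $x_0$ lies between $\sigma(t_1)$ and $\sigma(t_2)$. The differences of $v^\top\nabla g$ and of $G$ are at most $\|u\|\mathbb E[\mathbf 1_Jx_0|v^\top x|]$ and $\|u\|\mathbb E[\mathbf 1_Jx_0^2]$ in absolute value. As in (b), these are at most
$$C\,\mathbb E_{\mathcal N}\big[|v^\top x||t_1-t_2|(|t_1|+|t_2|)\big]\quad\text{and}\quad C\,\mathbb E_{\mathcal N}\big[|t_1-t_2|(|t_1|+|t_2|)^2\big].$$
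Hölder's inequality gives the two upper bounds.

Next, $\delta^\top(\nabla g(y_1)-\nabla g(y_2))=\|u\|\mathbb E[\mathbf 1_Jx_0|t_1-t_2|]$. Apply (A), and keep only the $x$ whose projection on $\operatorname{span}(y_1,y_2)$ lies in the unit ball $\mathbb B$ of that space. Up to a constant, this leaves
$$\int_{\mathbb B}(t_1-t_2)\big(\sigma(t_1)^2-\sigma(t_2)^2\big)=\frac12\int_{\mathbb B}(t_1-t_2)(t_1|t_1|-t_2|t_2|)\ge\frac14\int_{\mathbb B}(t_1-t_2)^2(|t_1|+|t_2|).$$
The equality uses the symmetry $x\mapsto-x$. By homogeneity and compactness in dimension at most two, $\int_{\mathbb B}(\delta^\top x)^2|y_i^\top x|\ge c\|\delta\|^2\|y_i\|$. ∎

### B.2 Proof of Proposition 3.2

From (1), $\dot w=a\nabla h(n)-a^2A(n)w$ and $v_j\dot v_j=r\dot r=-\rho^2Q$. This gives (3) and the conservation of $b_j$.

Since $Q>0$ for large $\rho$, all parameters stay bounded by $C$. Then $\rho\le Cr$ and $\rho\le Cv_j$. As $Q\le p_+/2$, it follows that $r$ and the $v_j$ decay at most exponentially. So the flow exists for all time and none of them vanishes.

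We claim that, on bounded sets of parameters with $w\ne0$ and $v_j>0$,
$$L\asymp\|\beta-u\|^2,\qquad ca^2(\rho+\varphi^3)^2L\le\|\nabla L\|^2\le CL.\tag{5}$$
The upper bounds follow from (A), the Lipschitz property of $\sigma$, and Cauchy–Schwarz. The identity $t=\sigma(t)-\sigma(-t)$ gives
$$\|\beta-u\|^2\le4\,\mathbb E_{\mathcal N}\big(\sigma(\beta^\top x)-\sigma(u^\top x)\big)^2\le CL.$$
For the remaining bound, split the inputs by the sign of $u^\top x$, as in Du, Lee and Tian (2018):
$$\nabla\ell(\beta)^\top(\beta-u)\ge\mathbb E\big[\mathbf 1_{\{\beta^\top x>0,\,u^\top x>0\}}((\beta-u)^\top x)^2\big]+\mathbb E[\sigma(\beta^\top x)\sigma(-u^\top x)].$$
By (A) and (4), the right side is at least $c(\varphi^3\|\beta-u\|^2+\rho\theta^3)$. Since $\rho$ is bounded and $\max\{\varphi,\theta\}\ge\pi/2$, it is at least $c(\rho+\varphi^3)\|\beta-u\|^2$. Now $\|\nabla L\|\ge a\|\nabla\ell\|$ proves (5).

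We have $a=\rho/r\ge c\rho$. So if $\inf_t\rho>0$, then (5) shows that $L$ and $\|\beta-u\|$ decay exponentially. The parameters converge exponentially too, being smooth functions of $\beta$ near $u$.

Suppose $L\le L_\circ$ at some time. Then $L<L_\circ$ afterwards, and $L_\circ-L\le C\rho$ gives $\inf_t\rho>0$. This is success. Otherwise the trajectory stays in
$$U=\{L>L_\circ\}=\{h(n)<\tfrac12\rho q(n)\}=\{Q>\tfrac12q(n)\}.$$
Then $\rho$ decreases strictly, and its limit is $0$ because $L\not\to0$. Finally, $c\varphi^3\le h(n)\le C\rho$ gives $\varphi\to0$. ∎

### B.3 The angle as a function of the magnitude

Put $s=-\log r$, $s_0=-\log\|w_0\|$ and $s_\infty=-\log r_\circ$. If $D_0=\infty$, then $s_\infty<\infty$. If $D_0<\infty$, then $s_\infty=\infty$ and
$$\rho\asymp e^{-D_0s},\qquad D=D_0+O(e^{-2s}),\qquad D\le m+1.$$

Where $L\ge L_\circ$, equation (3) is equivalent to
$$\frac{dn}{ds}=\frac{(I-nn^\top)(\rho^{-1}\nabla h(n)-A(n)n)}{\max\{Q,\ q(n)/2\}}.\tag{6}$$
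The right side is defined on the whole sphere. It is Lipschitz in $n$, uniformly on compact subintervals of $[s_0,s_\infty)$, so the solution maps are bi-Lipschitz.

The loss increases backward in time. Hence a solution of (6) that lies in $U$ at some $s$ lies in $U$ on all of $[s_0,s]$. The failing trajectories are exactly the solutions that stay in $U$ up to $s_\infty$. We may therefore determine the cardinality, dimension and interior of $\mathcal B$ from their values at any fixed $s$.

Let $\mathcal K_s$ be the set of initial directions whose solution has $L\ge L_\circ$ on $[s_0,s]$. These sets are compact and nested. They are nonempty, as we see by solving backward from $n(s)=-\bar u$, where $h=0$. Thus $\mathcal B=\bigcap_s\mathcal K_s$ is nonempty and compact.

For $\varphi<\pi/2$, write $n=(y-\bar u)/\sqrt{1+\|y\|^2}$ with $y\perp u$, so that $\|y\|=\tan\varphi$. Let a prime denote $a^{-2}\frac d{dt}$. Differentiating $y=Pw/(-\bar u^\top w)$ gives
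$$y'=\frac{\sqrt{1+\|y\|^2}}\rho\big(\nabla g(y)+G(y)y\big)-F(y),\qquad s'=Q,\qquad\rho'=-D\rho Q,\tag{7}$$
where $F(y)=\frac12(P+y\bar u^\top)\nabla q(y-\bar u)$. We have $F(0)=-\chi$. By Lemma 2.1(a), the Jacobian of $F$ is Lipschitz on $\|y\|\le1$ and equals $A_\perp-\lambda I$ at $0$.

Set $\iota=\frac12$ if $\chi\ne0$, and $\iota=1$ if $\chi=0$. For $0<\|y\|\le1$, Lemma 2.1(c) and $G\ge0$ give
$$\|y\|'\ge c\|y\|^2/\rho-\|F(y)\|.$$
Here $\|F(y)\|\le C$ in general, and $\|F(y)\|\le C\|y\|$ if $\chi=0$. So there is a constant $M\ge2$ such that
$$\|y\|'\ge c\|y\|^2/\rho\qquad\text{whenever }\tfrac M2\rho^\iota\le\|y\|\le1.\tag{8}$$

Since $h(n)\asymp\varphi^3$, we can fix a constant $\rho_1<M^{-2}$, smaller than the initial value of $\rho$, with two properties.

- If $\rho\le\rho_1$ and $Q\ge0$, then $\varphi<\pi/4$.
- The region $W=\{\rho\le\rho_1,\ \|y\|\le M\rho^\iota\}$ is contained in $U$.

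Let $s_1$ be the value of $s$ at which $\rho=\rho_1$.

**Lemma B.1.** A failing solution $y_1$ satisfies $\|y_1\|<\frac M2\rho^\iota$ for $s\ge s_1$. Let $y_2$ be a different solution that lies in $W$ on $[s_1,s]$, and put $\delta=y_1-y_2$. On that interval,
$$c\frac{\|y_1\|}\rho-C\le\frac d{ds}\log\|\delta\|\le C\rho^{-1/2}.\tag{9}$$
If $\chi\ne0$ and $D_0<\infty$, then, with constants that also depend on $\|\chi\|$,
$$c\exp\big(c\rho(s)^{-1/2}\big)\le\frac{\|\delta(s)\|}{\|\delta(s_1)\|}\le\exp\big(C\rho(s)^{-1/2}\big).\tag{10}$$

*Proof.* For $s\ge s_1$, a failing solution has $\|y_1\|<1$. Suppose $\|y_1\|\ge\frac M2\rho^\iota$ at some such time. By (8), $\|y_1\|$ then increases while $\rho$ decreases, so the inequality persists. This contradicts $y_1\to0$.

Fix $\rho\le\rho_1$ and consider the ball $\|y\|\le M\rho^\iota$, on which $\|y\|\le M\sqrt\rho$. By Lemma 2.1, the following hold there.

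- We have $Q\asymp1$ and $\|\nabla g\|/\rho\le C$.
- The function $Q=q(n)-g(y)/(\rho\sqrt{1+\|y\|^2})$ is $C$-Lipschitz in $y$.
- The expression $y'-\nabla g(y)/\rho$ is bounded by $C$ and is $C$-Lipschitz in $y$.

Since $dy/ds=y'/Q$, we obtain
$$\frac{d\delta}{ds}=\frac{\nabla g(y_1)-\nabla g(y_2)}{\rho\,Q(y_1)}+O(\|\delta\|).$$
Lemma 2.1(c) now gives (9). Integrating its upper bound gives the upper bound in (10).

If $\chi\neq0$, then (7) gives
$$\frac d{ds}\chi^\top y_1\ge c-C\sqrt\rho-C\|y_1\|^2/\rho.$$
Integrate over $[s-1,s]$ and use $\|y_1\|\le M\sqrt\rho$. For all $s$ beyond a constant, this yields $\int_{s-1}^s\|y_1\|^2/\rho\ge c$, and therefore $\int_{s-1}^s\|y_1\|/\rho\ge c\rho(s)^{-1/2}$. By (9), for all $s\ge s_1$,
$$\log\frac{\|\delta(s)\|}{\|\delta(s_1)\|}\ge c\rho(s)^{-1/2}-C(1+s-s_1).$$
The first term grows exponentially in $s$, which proves the lower bound in (10). ∎

When $\chi=0$ and $D_0<\infty$, we rescale by $z=y/\rho$. The region $W$ becomes $\{s\ge s_1,\ \|z\|\le M\}$, and $dz/ds=Dz+y'/(\rho Q)$. Thus
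$$\frac{dz}{ds}=-Bz+\frac{\nabla g(\rho z)}{\lambda\rho^2}+R(s,z),\qquad B=\frac{A_\perp}\lambda-(1+D_0)I.\tag{11}$$

Here $R(s,0)=0$, and $R(s,\cdot)$ is $Ce^{-s}$-Lipschitz on $\|z\|\le M$. To see this, note that $D-D_0=O(e^{-s})$ and $\rho=O(e^{-s})$. By Lemma 2.1, each of the following functions of $z$ vanishes at $0$ and is $C\rho$-Lipschitz:
$$Q-\lambda,\qquad \rho^{-1}F(\rho z)-(A_\perp-\lambda I)z,\qquad\rho^{-2}\Big[\sqrt{1+\|y\|^2}\,(\nabla g+Gy)-\nabla g\Big].$$

The matrix $B$ has exactly $k$ positive eigenvalues. The failing trajectories are exactly the solutions of (11) with $\|z\|\le M$ for all large $s$.

### B.4 Proof of Theorem 3.3

We showed in B.3 that $\mathcal B$ is nonempty and compact.

**Part (i).** The difference of two failing solutions tends to $0$ as $s\to s_\infty$. If $D_0=\infty$, then $s_\infty$ is finite, and (9) forbids this for distinct solutions. If $D_0<\infty$ and $\chi\ne0$, then (10) forbids it.

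In the remaining case, $\chi=0$ and $B\preceq0$. For a nonzero failing solution, (11) and Lemma 2.1(c) give
$$\frac d{ds}\|z\|\ge c\|z\|^2-Ce^{-s}\|z\|.$$
Dropping the first term shows that $\|z\|$ is bounded away from $0$. The right side is then eventually above a positive constant, which contradicts $\|z\|\le M$.

Finally, whenever $\chi=0$, the function $y\equiv0$ is a failing solution of (7).

**Part (ii).** Here $\chi=0$ and $D_0<\infty$. We use the Lyapunov–Perron method. Let $\Pi$ be the projection on the positive eigenspace of $B$. Let $\gamma_0$ be the minimum of $1$ and the least positive eigenvalue of $B$.

Write (11) as $dz/ds=-Bz+N(s,z)$, so that $N(s,0)=0$. By Lemma 2.1(c), we can choose a small $\epsilon$ and a large $s_2$ such that $N(s,\cdot)$ is $\gamma_0/8$-Lipschitz on $\|z\|\le\epsilon$ for $s\ge s_2$. For $\zeta\in\operatorname{ran}\Pi$ with $\|\zeta\|\le\epsilon/2$, define
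$$(\mathcal Sz)(s)=e^{-(s-s_2)B}\zeta+\int_{s_2}^se^{-(s-\tau)B}\Pi N(\tau,z(\tau))\,d\tau-\int_s^\infty e^{-(s-\tau)B}(I-\Pi)N(\tau,z(\tau))\,d\tau.$$

Use the norm $\sup_{s\ge s_2}e^{\gamma_0(s-s_2)/2}\|z(s)\|$ on continuous functions. On the ball of radius $\epsilon$, each integral has Lipschitz constant at most $(\gamma_0/8)(2/\gamma_0)=1/4$. So $\mathcal S$ is a contraction of that ball into itself. Its fixed point is a failing solution with $\Pi z(s_2)=\zeta$.

The values of the failing solutions at $s_2$ therefore project onto a set containing a $k$-dimensional ball. This gives $\dim\mathcal B\ge k$. If $k=d-1$, then $\Pi=I$, and $\mathcal B$ has nonempty interior.

**Part (iii).** It remains to prove $\dim\mathcal B\le k$ when $1\le k\le d-2$. In this part, constants may depend on the whole problem.

*Step 1: a limiting gradient system.* Let $S$ be the unit sphere of $u^\perp$. Parametrize $\mathbb S^{d-1}$ by $\omega=(\zeta+t\bar u)/\sqrt{1+t^2}$, with $\zeta\in S$ and $t\in\mathbb R$. Put $\tilde p(\zeta,t)=\|u\|(1+t^2)^{-(d+2)/2}p(\omega)$. Then
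$$g(y)=\int_S\int_0^{\sigma(y^\top\zeta)}(y^\top\zeta-t)\,t\,\tilde p(\zeta,t)\,dt\,d\zeta,\qquad\nabla^2g(y)=\int_S\zeta\zeta^\top\sigma(y^\top\zeta)\,\tilde p(\zeta,y^\top\zeta)\,d\zeta.$$
Define
$$H(z)=\frac16\int_S\sigma(z^\top\zeta)^3\,\tilde p(\zeta,0)\,d\zeta,\qquad\Phi(z)=\frac{H(z)}\lambda-\frac12z^\top Bz.$$
The function $H$ is $C^2$ and homogeneous of degree three. It satisfies $H(z)\ge c\|z\|^3$, and $\nabla^2H(z)\succ0$ for $z\ne0$. Also $\|\nabla^2g(y)-\nabla^2H(y)\|\le C\|y\|^2$ for $\|y\|\le1$. So (11) becomes
$$dz/ds=\nabla\Phi(z)+\tilde R(s,z),$$
where $\tilde R$ has the same two properties as $R$.

Moreover, $H$ is analytic near each $z_*\ne0$. Indeed, Gram–Schmidt gives orthogonal maps $O(z)$, analytic in $z$, that send $\bar z_*=z_*/\|z_*\|$ to $z/\|z\|$. Then
$$H(z)=\frac{\|z\|^3}6\int_S\sigma(\bar z_*^\top\zeta)^3\,\tilde p(O(z)\zeta,0)\,d\zeta.$$
This integrates a jointly analytic function against a fixed finite measure on a compact set.

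*Step 2: failing solutions converge.* We follow the Łojasiewicz argument for decaying perturbations (Huang and Takáč 2001). Put $\Gamma=\|\nabla\Phi(z)\|+e^{-s}$ and $E=\Phi(z)-C_0e^{-2s}$. If $C_0$ is large, then
$$dE/ds\ge\Gamma^2/4,\qquad\|dz/ds\|\le C\Gamma.$$

Suppose $z$ has a limit point $z_*\neq0$. Then $V=\Phi(z_*)-E$ is positive and decreases to $0$. The inequality of Łojasiewicz (1963) for analytic functions states that
$$|\Phi(z)-\Phi(z_*)|^\vartheta\le C\|\nabla\Phi(z)\|$$
in a ball about $z_*$, for some $\vartheta\in[\frac12,1)$. In that ball, and for $s\ge0$, we get $V^\vartheta\le C\Gamma$. Hence
$$\|dz/ds\|\le-C\frac d{ds}V^{1-\vartheta}.$$
Start at a late time when $z$ is close to $z_*$. By this inequality, the solution cannot leave the ball and has finite length. So $z\to z_*$.

If there is no nonzero limit point, then $z\to0$ and $E\le0$. With $X=\|\Pi z\|^2+e^{-2s}$, the inequality $E\le0$ gives $\|z\|^3\le CX$. Therefore
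$$dX/ds\le-2\gamma_0X+C\|\Pi z\|\big(\|z\|^2+e^{-s}\|z\|\big)\le-2\gamma_0X+CX^{7/6}.$$
Since $X\to0$, we conclude that $X=O(e^{-\gamma_0s})$ and $z=O(e^{-\gamma_0s/3})$.

*Step 3: an invariant cone.* To each $z_*\in u^\perp$ we assign a number $\nu$ outside the spectrum of $\nabla^2\Phi(z_*)$, with at most $k$ eigenvalues below it.

- If $z_*\ne0$, the Hessian is positive definite on $\ker\Pi$, which has codimension $k$. Take a small $\nu>0$.
- If $z_*=0$, the Hessian is $-B$. Take $\nu=-\gamma_0/4$.

Let $\Pi^+$ and $\Pi^-$ be the spectral projections above and below $\nu$, and let $\epsilon_*$ be the distance from $\nu$ to the spectrum. Choose an open ball about $z_*$ on which $\|\nabla^2\Phi-\nabla^2\Phi(z_*)\|\le\epsilon_*/2$.

Take an integer $j$ so large that $\tilde R(s,\cdot)$ is $\epsilon_*/2$-Lipschitz for $s\ge j$. Consider the family of failing solutions that stay in the ball for $s\ge j$. If $z_*=0$, keep only those that converge to $0$.

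The difference $\delta$ of two members satisfies $e^{-\nu s}\delta\to0$, by boundedness if $z_*\ne0$ and by Step 2 if $z_*=0$. It also satisfies $\|d\delta/ds-\nabla^2\Phi(z_*)\delta\|\le\epsilon_*\|\delta\|$. For $\Omega=\|\Pi^+\delta\|^2-\|\Pi^-\delta\|^2$, this gives
$$\frac{d\Omega}{ds}\ge2(\nu+\epsilon_*)\|\Pi^+\delta\|^2-2(\nu-\epsilon_*)\|\Pi^-\delta\|^2-2\epsilon_*\|\delta\|^2=2\nu\Omega.$$
So $e^{-2\nu s}\Omega$ is nondecreasing and tends to $0$. Hence $\Omega(j)\le0$, that is, $\|\delta(j)\|\le\sqrt2\,\|\Pi^-\delta(j)\|$. The values of the family at time $j$ therefore form a Lipschitz image of a subset of $\mathbb R^k$.

Countably many of the balls with nonzero centers cover $u^\perp\setminus\{0\}$. By Step 2, countably many families then contain all failing solutions. Thus $\dim\mathcal B\le k$. ∎

### B.5 Proof of Corollary 3.4

(a) If $k\ge1$ for some depth and initial magnitudes, then $\bar u$ lies in the closed set $\{\chi=0,\ \mu_{d-1}\ge2\lambda\}$. The restriction of $q$ to the sphere is $C^2$. Its gradient at $-\bar u$ is $-2\chi$, and its Hessian there is $2(A_\perp-\lambda I)$. So, up to reflection, this set consists of critical points with nonzero Hessian. By the implicit function theorem it lies locally in a $C^1$ hypersurface, and hence is null.

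(b) Here $D_0=\infty$, so $k=0$.

(c) We have $A_*=\Sigma/2$ and $1+D_0=m+2$. The stated inequality forces $k=0$ for every target. If it fails, an eigenvector for $\lambda_{\min}(\Sigma)$ has $k\ge1$.

(d) By Theorem 3.3(ii) and (iii), $\mathcal B$ has positive measure exactly when $k=d-1$. ∎

### B.6 Proof of Theorem 3.5

*Step 1: a trajectory that becomes small passes through $W$.* We claim that there is a constant $C_1\ge1$ with the following property. If a trajectory reaches $\rho=\epsilon<\rho_1/C_1$, then it lies in $W$ while $\rho$ decreases from $\rho_1$ to $C_1\epsilon$.

Let $t_1$ be the first time at which $\rho=\epsilon$, and let $t_0$ be the last earlier time at which $\rho=\rho_1$. At $t_1$ we have $Q\ge0$, so $\varphi<\pi/4$. By (8), the cap $\{\varphi<\pi/4\}$ cannot be entered during $[t_0,t_1]$. So the trajectory is in the cap throughout this interval.

Likewise, $\|y\|/\rho^\iota$ increases strictly when it equals $M$. Thus the times in $[t_0,t_1]$ spent in $W$ form an initial interval $[t_0,t_2]$. Set $t_2=t_0$ if there are no such times.

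On $(t_2,t_1)$, equations (7) and (8) give $(1/\rho)'\le C/\rho$ and $(1/\|y\|)'\le-c/\rho$. So $1/\rho+C/\|y\|$ is nonincreasing there for a suitable $C$. If $t_2<t_1$, then $\|y(t_2)\|\ge\rho(t_2)$, and hence $1/\epsilon\le C_1/\rho(t_2)$. This is also true if $t_2=t_1$. Thus $\rho(t_2)\le C_1\epsilon<\rho_1$, which proves the claim.

*Step 2: lower bounds on $\rho_{\min}$.* They are immediate if $\rho_{\min}\ge\rho_1/C_1$. Otherwise apply Step 1 with $\rho_{\min}<\epsilon<\rho_1/C_1$. The trajectory lies in $U$ up to $t_0$, so it solves (6). Its difference $\delta$ from the failing solution therefore satisfies $\|\delta(s_1)\|\asymp\Delta$.

In case (i), (10) and $\|\delta\|\le2$ give $c\Delta\exp(c\epsilon^{-1/2})\le2$. Hence $\epsilon\ge c\log^{-2}(10/\Delta)$.

In case (ii), the failing solution is $z=0$, and (11) gives $\frac d{ds}\log\|z\|\ge\gamma-Ce^{-s}$. Hence $M\ge c\Delta\epsilon^{-\gamma/D_0}$.

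Now let $\epsilon\downarrow\rho_{\min}$.

*Step 3: upper bounds on $\rho_{\min}$.* Since $\rho_{\min}\le C$, we may assume that $\Delta$ is small. By (6) and Lemma B.1, the trajectory then lies in $W$ at $s_1$. It does not fail, so it later reaches $\|y\|=M\rho^\iota$. We bound $\rho$ at the first such time.

In case (i), $\|\delta\|\ge\sqrt\rho$ at that time. By (10), $\sqrt\rho\le C\Delta\exp(C\rho^{-1/2})$. This gives $\rho\le C\log^{-2}(10/\Delta)$.

In case (ii) with $\mu_1=\mu_{d-1}$, we have $B=-\gamma I$, and so
$$\frac d{ds}\|z\|\le(\gamma+Ce^{-s})\|z\|+C_2\|z\|^2.$$
The logarithmic derivative of $1/\|z\|+C_2/\gamma$ is therefore at least $-\gamma-Ce^{-s}$. When $\|z\|=M$, this gives $C\ge c\Delta^{-1}e^{-\gamma s}$. Hence $\rho\le C\Delta^{D_0/\gamma}$.

*Step 4: the time.* Put $\alpha=1-1/D_0$, so that $a\asymp\rho^\alpha$. Put $\Xi=\rho+\varphi^3\ge\rho$. By (1), $|L-L_\circ|\le C\rho\Xi$. Consequently,
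$$a^2\Xi^2\ge c(\rho\Xi)^{1+\alpha}\ge c\big(|L-L_\circ|+\rho_{\min}^2\big)^{1+\alpha}.$$
By (5),
$$T_\varepsilon\le C\int_\varepsilon^{L(0)}\frac{dl}{l\,(|l-L_\circ|+\rho_{\min}^2)^{1+\alpha}}\le C\log\frac{L(0)}\varepsilon+C\Psi(\rho_{\min}),$$
where we split the integral at $l=L_\circ/2$.

Conversely, (5) gives $T_\varepsilon\ge c\log(L(0)/\varepsilon)\ge c\log2$. After time $T_\varepsilon$ we have $L\le L_\circ/2$, and so $\rho\ge c$. Thus either $\rho_{\min}\ge c$, or $\rho_{\min}$ is attained by time $T_\varepsilon$. Since $\dot\rho\ge-C\rho^{1+2\alpha}$, both cases give $T_\varepsilon\ge c\Psi(\rho_{\min})-C$. The two lower bounds together prove (iii). ∎

### B.7 Proof of Theorem 4.1

(i) The flow converges to a global minimum with $w\ne0$ and all $v_j>0$. On a small ball about that point, $\nabla L$ is Lipschitz, and (5) gives $cL\le\|\nabla L\|^2\le CL$.

For small $\eta$, each step inside this ball multiplies the loss by at most $1-c\eta$ and has length at most $C\eta\sqrt L$. Starting from loss $L_1$, the total length of such steps is at most $C\sqrt{L_1}$, uniformly in $\eta$. By induction, iterates that enter a sufficiently small concentric open ball never leave the larger ball, and they converge at the stated rate.

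The flow is in the smaller ball at some finite time $t_*$. The gradient is Lipschitz near the compact trajectory up to time $t_*+1$, so Euler's method converges on that interval. For all small $\eta$, iterate $\lceil t_*/\eta\rceil$ is therefore in the smaller ball too.

(ii) Let $(\xi^+,Y^+)$ be the iterate following a point of $\mathcal T$, and put $\omega=\eta(\lambda+KZ)$. In $\mathcal T$ we have $2\omega<\eta(\mu_1-KZ)\le1$. By (2),
$$(1-\omega)\xi\le\xi^+\le(1-\eta\lambda)\xi,\qquad\|Y^+\|\le\big(1-\eta(\mu_1-KZ)\big)\|Y\|\le(1-\omega)^2\|Y\|.$$
So $\xi^+>0$ and $Z$ does not increase. The iterates remain in $\mathcal T$ and converge to $0$. ∎
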